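# A Short Proof of the Sample-Complexity Bounds for Local-Learning-Based Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Sun, Todorovic, and Goodison, which states that their feature-selection algorithm has a sample complexity logarithmic in the number $J$ of features. We replace its proof by two elementary steps: deleting one sample point, and rounding the weight vector at random. The only outside result needed is Hoeffding's lemma. The argument covers every kernel width and accounts for the dependence between margins, which the original proof overlooks. For infinite kernel width, it gives the published bounds in full. For zero kernel width, it gives them for all $J$ when the sample size $N$ is at most $10^{19}$, and for all $N$ with an extra factor of order $\ln N$ multiplying $\ln(J+1)$. A counterexample shows that this factor cannot be removed in general, so the unrestricted zero-width statement is false. A supplementary argument recovers the published constants in nearly the whole range where they can hold.

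**Index Terms:** Feature selection; local learning; sample complexity; leave-one-out loss; $\ell_1$ regularization

## 1 INTRODUCTION

A feature-selection method for high-dimensional data must work with far fewer samples than features. Sun, Todorovic, and Goodison [1] proposed a method that learns feature weights by minimizing a leave-one-out logistic loss of nearest-neighbor margins. Their main theoretical result, the one announced in their abstract, bounds the generalization error of this loss in terms of $\ln(J+1)$ [1, Theorems 6–8]. It is stated for the two extreme kernel widths, $\sigma=\infty$ and $\sigma\to0$.

The original proof combines a uniform convergence theorem, a covering-number theorem, a Lipschitz composition rule, and a count of the cells cut out by hyperplanes. We need none of these. The key observation is that a margin is a difference of two weighted averages. Deleting one sample point may change it greatly, but the changes caused by all possible single deletions have a bounded sum. This gives concentration for each fixed weight vector. Random rounding then reduces all weight vectors to a finite set.

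The published theorem cannot be proved in its entirety, because part of it is false. Our results are as follows.

| Case | Published bounds | Proof |
|---|---|---|
| $\sigma=\infty$, all $N$ and $J$ | Hold as stated | Theorem 4 |
| $\sigma\to0$, $N\le10^{19}$, all $J$ | Hold as stated | Theorem 4 |
| $\sigma\to0$, $\ln(J+1)\le cN/(\ln^2N\,(\ln\ln N)^4)$, with $c>0$ absolute | Hold as stated | Theorem 5 |
| $\sigma\to0$, $N/\ln^2N\ll\ln J\ll N$ | False | Theorem 6 |

Theorem 3 gives a corrected bound for all $\sigma$, $N$, and $J$. It includes the intermediate kernel widths left open in [1].

Section 2 reviews earlier work. Section 3 gives the proof and recovers the published constants. Section 4 presents the counterexample, and Section 5 traces the origins of the ideas.

## 2 LITERATURE REVIEW

Earlier analyses follow two lines. The first is uniform convergence for linear classes. Ng [2] obtained logarithmic sample complexity for $\ell_1$-regularized logistic regression. In the same spirit, [1] combines Pollard's inequality [3] with Zhang's covering bound [4]. Rademacher complexity gives a shorter and sharper treatment of linear classes [5].

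All of these tools concern averages of independent terms. The margins in [1] are dependent, since each is computed from the other sample points, so the tools do not apply directly. The zero-width proof in [1] has a second gap. It assumes that $H$ hyperplanes produce at most $H+1$ cells, whereas in high dimension they can produce $2^H$. We know of no later proof of these bounds.

The second line studies leave-one-out estimates for a fixed metric. Rogers and Wagner [6] bounded the mean squared error for local rules; Feldman et al. [7] give a recent general treatment. The exponential bounds in [8], [9] have a slower rate than we need or depend on the dimension. Bax, Weng, and Tian [10] obtained dimension-free exponential bounds for a different estimator, built by inclusion and exclusion. Maurer [11] gives a dimension-free variance bound, due to Chatterjee, for the leave-one-out estimate of the missing mass in a metric space, and leaves exponential bounds open. A union bound over weight vectors needs such an exponential bound, which Theorem 1 supplies.

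## 3 OUR PROOF

We first recall the setting. Let $X^N=(z_1,\dots,z_N)$ be independent draws from an arbitrary distribution of labeled points $z=(\mathbf x,y)\in[-1,1]^J\times\{\pm1\}$. Weight vectors range over
$$\mathcal W=\{\mathbf w\ge0:\|\mathbf w\|_1\le\beta\}.$$
Throughout, $S$ is a list of at most $N$ labeled points, and $S^{-i}$ is $S$ with its $i$th point deleted.

The distances from $z$ to the points of $S$ are $d_i=\mathbf w^T|\mathbf x-\mathbf x_i|\in[0,2\beta]$. For a list of distances, put
$$A=\sum_ip_id_i,\qquad p_i=\frac{e^{-d_i/\sigma}}{\sum_je^{-d_j/\sigma}}.$$
Thus $A$ is the mean for $\sigma=\infty$. It is the minimum in the limit $\sigma\to0$, which we write as $\sigma=0$. For an empty list, set $A=0$. The margin and loss are
$$\rho_{\mathbf w}(z,S)=A_{\rm miss}-A_{\rm hit},\qquad f_{\mathbf w}=l(\rho_{\mathbf w}),\qquad l(t)=\ln(1+e^{-t}),$$
where the hits are the points of $S$ with label $y$ and the misses are the others. The empirical loss, the expected loss, and their largest difference are
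$$R(\mathbf w,X^N)=\frac1N\sum_{i}f_{\mathbf w}\big(z_i,(X^N)^{-i}\big),\qquad R(\mathbf w)=E_zf_{\mathbf w}(z,X^N),$$
$$D=\sup_{\mathbf w\in\mathcal W}|R(\mathbf w,X^N)-R(\mathbf w)|.$$

Here the test point finds its neighbors in the training set, a dependence that the notation of [1] suppresses. No nonrandom $R(\mathbf w)$ could serve for all distributions, since a single point from a class of probability $1/N$ may determine almost every margin.

Write
$$L=\ln(J+1),\qquad K=\lceil256\beta^2/\varepsilon^2\rceil,\qquad B=512(2\beta+1)^2.$$
Theorems 6 and 7 of [1] assert that, for all $\varepsilon>0$,
$$P[D>\varepsilon]\le c_0\,(J+1)^K e^{-N\varepsilon^2/B}.\tag{1}$$
For $\sigma=\infty$, $c_0=8$. For $\sigma=0$, $c_0=8(N(N/2-1)^2+1)$, or $c_0=2(J+1)^3$ if $N<J$. Theorem 8 of [1] asserts that, with probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies
$$R(\mathbf w)<R(\mathbf w,X^N)+\sqrt{B\sqrt{\frac L{2N}+\frac{g^2}{N^2}}},\tag{2}$$
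where $g=L+\ln(8/\delta)$ for $\sigma=\infty$ and $g=4L+\ln(2/\delta)$ for $\sigma=0$.

Our first step treats a single function $f(z,S)$. Define
$$\Delta(f)=\frac1N\sum_if\big(z_i,(X^N)^{-i}\big)-E_zf(z,X^N).$$
Then $D=\sup_{\mathbf w}|\Delta(f_{\mathbf w})|$. Note that $\Delta$ is linear and $|\Delta(f)|\le2\sup|f|$.

**Definition 1.** *A measurable function $f$ is $(r,\kappa)$-stable if its values lie in an interval of length $r$ and $\sum_i|f(z,S)-f(z,S^{-i})|\le\kappa$ for all $z$ and $S$.*

**Theorem 1.** *If $f$ is $(r,\kappa)$-stable, then for all $t>0$,*
$$P[|\Delta(f)|\ge t]\le2(N+1)\exp\Big(-\frac{Nt^2}{2r(r+2\kappa)}\Big).$$

*Proof.* Shift $f$ so that $0\le f\le r$, and put
$$G(S)=E_zf(z,S),\qquad F(S)=\sum_if(z_i,S^{-i})-NG(S).$$
Deleting $z_i$ removes one term of the sum, changes the other terms, and changes $NG$. Summed over $i$, these three effects are at most $Nr$, $N\kappa$, and $N\kappa$. Hence
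$$\sum_i|F(S)-F(S^{-i})|\le N(r+2\kappa).\tag{3}$$

Now let $S$ be an i.i.d. sample whose size $n\in\{0,\dots,N\}$ is random, with probabilities $\pi_n\propto N^n/n!$. Given $n$, the point $z_i$ is independent of $S^{-i}$. Since $n\pi_n=N\pi_{n-1}$, for $\theta\ge0$ we have
$$E\sum_if(z_i,S^{-i})e^{\theta F(S^{-i})}=N\,E\big[Ge^{\theta F}1_{n<N}\big]\le N\,E\big[Ge^{\theta F}\big].$$
Combining this with $e^a-e^b\le e^a|a-b|$ and (3) gives
$$\frac d{d\theta}Ee^{\theta F}=E\big[Fe^{\theta F}\big]\le E\sum_if(z_i,S^{-i})\big(e^{\theta F(S)}-e^{\theta F(S^{-i})}\big)\le\theta V\,Ee^{\theta F},$$
where $V=Nr(r+2\kappa)$. Therefore $Ee^{\theta F}\le e^{\theta^2V/2}$. Markov's inequality with $\theta=Nt/V$ yields $P[F\ge Nt]\le e^{-N^2t^2/(2V)}$.

No $\pi_n$ exceeds $\pi_N$, so conditioning on $n=N$ costs a factor of at most $N+1$. On that event, $F=N\Delta(f)$. Applying the same bound to $r-f$ gives the other tail. ∎

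The second step rounds the weights. Let $\mathcal V_k\subset\mathcal W$ be the set of averages of $k$ vectors from $\{\mathbf 0,\beta\mathbf e_1,\dots,\beta\mathbf e_J\}$, with repetition allowed, so that $|\mathcal V_k|\le(J+1)^k$. Given $\mathbf w\in\mathcal W$, make $k$ independent draws, each equal to $\beta\mathbf e_j$ with probability $w_j/\beta$ and to $\mathbf 0$ with the remaining probability. Their average $\hat{\mathbf w}$ lies in $\mathcal V_k$ and has mean $\mathbf w$.

**Theorem 2.** *For all $z$ and $S$, we have $E|f_{\hat{\mathbf w}}(z,S)-f_{\mathbf w}(z,S)|\le2\beta\sqrt{\Lambda/k}$, where*
$$\Lambda=\begin{cases}1,&\sigma=\infty,\\ \ln(8N),&\sigma=0,\\ 8\ln^3(2N),&0<\sigma<\infty.\end{cases}$$

*Proof.* Since $l$ is 1-Lipschitz, it suffices to bound the change in the margin. For $\sigma=\infty$, the margin is linear in $\mathbf w$. Thus $\rho_{\hat{\mathbf w}}$ is an average of $k$ independent variables in $[-2\beta,2\beta]$ with mean $\rho_{\mathbf w}$, and its variance is at most $4\beta^2/k$.

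For the other widths, let $Y_i$ be the change in $d_i$. Hoeffding's lemma [12] states that a centered variable $Y$ confined to an interval of length $b$ satisfies $Ee^{\theta Y}\le e^{\theta^2b^2/8}$. Hence $Ee^{\theta Y_i}\le e^{\theta^2\beta^2/(2k)}$. If $Y^*$ is the maximum of $|Y_i|$ over $n$ fixed indices, then $Ee^{\theta Y^*}\le2ne^{\theta^2\beta^2/(2k)}$. Applying Jensen's and Markov's inequalities and optimizing $\theta$ gives
$$EY^*\le\beta\sqrt{2\ln(2n)/k},\qquad P[Y^*>t]\le2ne^{-kt^2/(2\beta^2)}.\tag{4}$$
From now on, take $Y^*$ over all points of $S$.

For $\sigma=0$, let $Y'$ be the maximum of $|Y_i|$ over one nearest hit and one nearest miss under $\mathbf w$. Each of the two minima changes by an amount in $[-Y^*,Y']$, so the margin changes by at most $Y^*+Y'$. By (4),
$$E(Y^*+Y')\le\frac{\beta}{\sqrt k}\Big(\sqrt{2\ln(2N)}+\sqrt{2\ln4}\Big)\le2\beta\sqrt{\ln(8N)/k}.$$

The remaining case, $0<\sigma<\infty$, is not needed for the results of [1]. We have $\partial A/\partial d_i=p_i(1+(A-d_i)/\sigma)$. With $a=\min_id_i$, the inequality $p_i\le e^{-(d_i-a)/\sigma}$ gives
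$$\sum_ip_i|A-d_i|\le2(A-a)\le2\sigma\sum_ip_i\ln(1/p_i)\le2\sigma\ln N.$$
Thus $\|\nabla A\|_1\le1+2\ln N\le2\ln(2N)$. The margin changes by at most $4\ln(2N)Y^*$, and (4) applies. ∎

The sample-complexity theorem now follows from a union bound.

**Theorem 3.** *For every $\sigma\in[0,\infty]$, every distribution, and every $\varepsilon>0$,*
$$P[D\ge\varepsilon]\le2(N+1)(J+1)^{\lceil64\Lambda\beta^2/\varepsilon^2\rceil}\exp\Big(-\frac{N\varepsilon^2}{160\beta^2}\Big).$$

*Proof.* The values of $f_{\mathbf w}$ lie in an interval of length $l(-2\beta)-l(2\beta)=2\beta$. Let $A^{-i}$ be the value of $A$ after $d_i$ is deleted. For $\sigma>0$, we have $A-A^{-i}=p_i(d_i-A^{-i})$. For $\sigma=0$, at most one deletion changes $A$. In both cases $\sum_i|A-A^{-i}|\le2\beta$, so $f_{\mathbf w}$ is $(2\beta,4\beta)$-stable.

Put $D_k=\max_{\mathbf v\in\mathcal V_k}|\Delta(f_{\mathbf v})|$. Theorem 1 gives
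$$P[D_k\ge\varepsilon/2]\le2(N+1)(J+1)^ke^{-N\varepsilon^2/(160\beta^2)}.\tag{5}$$
By linearity, $|\Delta(Ef_{\hat{\mathbf w}})|\le D_k$, where the expectation is over the rounding. Theorem 2 therefore gives
$$D\le D_k+4\beta\sqrt{\Lambda/k}.\tag{6}$$
Take $k=\lceil64\Lambda\beta^2/\varepsilon^2\rceil$. ∎

### 3.1 Recovering the Published Bounds

Only a comparison of constants remains.

**Theorem 4.** *Suppose $\Lambda\le48$. This holds when $\sigma=\infty$, and when $\sigma=0$ and $N\le10^{19}$. Then, for all $\varepsilon>0$,*
$$P[D\ge\varepsilon]\le(J+1)^Ke^{-\xi},\qquad\xi=\frac{N\varepsilon^2}{2048\beta^2}.\tag{7}$$
*Moreover, whenever (7) holds for all $\varepsilon>0$, so do (1) and (2).*

*Proof.* We may assume $\varepsilon\le2\beta$ and $\xi>KL$, since otherwise (7) is trivial. Then $K\ge64$, and we obtain in turn
$$\xi>44,\qquad\xi^2>\xi KL\ge NL/8,\qquad2(N+1)\le24\xi^2+2\le e^{\xi/2}.\tag{8}$$
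The bound of Theorem 3 is therefore at most
$$e^{\xi/2+12KL-12.8\xi}\le e^{12(KL-\xi)}\le e^{KL-\xi},$$
which is (7).

Since $B\ge2048\beta^2$, (7) implies (1). For (2), take $\varepsilon=\sqrt{Bv}$ with $v=\sqrt{L/(2N)+g^2/N^2}$. Then $\xi\ge Nv$ and $K\le1+1/(8v)$. Also,
$$\frac{vg}N\le\frac12\Big(v^2+\frac{g^2}{N^2}\Big)=v^2-\frac L{4N}.$$
Hence $\xi-KL\ge g-L\ge\ln(1/\delta)$, and (2) follows. ∎

### 3.2 Extension to Very Large Samples

This section is needed only to keep the published constants when $\sigma=0$ and $N>10^{19}$. It applies the same two steps at several scales.

**Theorem 5.** *Let $\sigma=0$, $\Lambda=\ln(8N)$, and $m=\lceil\log_2\Lambda\rceil$. If $N\ge2^{18}m^4\Lambda^2L$, then (7), (1), and (2) hold.*

*Proof.* As before, we may assume $\xi>KL$ and (8). The hypothesis then gives $\xi\ge180m^2\Lambda L$. Put $k_0=\lceil\xi/L\rceil$, so that $k_0\ge K$ and $\xi\le k_0L\le2\xi$.

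Fix $k\ge k_0$ and let $\eta=4\beta\sqrt{\Lambda/k}$. For $\mathbf w\in\mathcal V_{2k}$ and $\mathbf v\in\mathcal V_k$, let $h_{\mathbf w,\mathbf v}$ be $f_{\mathbf w}-f_{\mathbf v}$ clipped to $[-\eta,\eta]$. At most four deletions change its value, so it is $(2\eta,8\eta)$-stable. Theorem 1 with $t=\varepsilon/(8m)$ has exponent $\xi k/(36m^2\Lambda)\ge5kL$. There are at most $e^{3kL}$ pairs $(\mathbf w,\mathbf v)$, so
$$P\Big[\max_{\mathbf w,\mathbf v}|\Delta(h_{\mathbf w,\mathbf v})|\ge\frac\varepsilon{8m}\Big]\le2(N+1)e^{-2\xi}.\tag{9}$$

Round $\mathbf w$ to $\hat{\mathbf w}\in\mathcal V_k$. For fixed $z$ and $S$, clipping occurs only if $2Y^*>\eta$. By (4), this has probability at most $2Ne^{-2\Lambda}\le1/(2N)$. Hence $|f_{\mathbf w}-Ef_{\hat{\mathbf w}}-Eh_{\mathbf w,\hat{\mathbf w}}|\le\beta/N$. Outside the event in (9), it follows that
$$D_{2k}\le D_k+\frac\varepsilon{8m}+\frac{2\beta}N\le D_k+\frac\varepsilon{4m},$$
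where the last step uses $\xi\ge m^2$.

Apply this for $k=k_0,2k_0,\dots,2^{m-1}k_0$. By (5), we also have $P[D_{k_0}\ge\varepsilon/2]\le2(N+1)e^{-2\xi}$. Thus $D_{2^mk_0}<3\varepsilon/4$, except with probability at most $2(N+1)(m+1)e^{-2\xi}\le e^{-\xi}$. Since $2^mk_0\ge\Lambda K$, (6) then gives $D<\varepsilon$. ∎

For $\Lambda>48$, the hypothesis holds whenever $L\le10^7$, because $e^\Lambda/(2^{21}(1+\log_2\Lambda)^4\Lambda^2)$ is increasing there and exceeds $10^7$ at $\Lambda=48$. Together with Theorem 4, this proves the published bounds for every sample size when $\ln(J+1)\le10^7$.

## 4 A COUNTEREXAMPLE FOR ZERO KERNEL WIDTH

Some restriction is necessary when $\sigma=0$. The idea is to store information about the sample in the weight vector through an error-correcting code, which the nearest-neighbor search then decodes.

**Theorem 6.** *Fix $\beta>0$ and $\sigma=0$. Let $N\to\infty$, with $J$ chosen so that $L\ln^2N/N\to\infty$ and $L/N\to0$. There are a constant $c>0$ and distributions with equally likely classes such that, with probability tending to one,*
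$$\sup_{\mathbf w\in\mathcal W}\big(R(\mathbf w)-R(\mathbf w,X^N)\big)>\varepsilon_N:=c\min\Big\{1,\sqrt{L\ln N/N}\Big\}.$$
*Consequently, (1) and (2) fail for large $N$.*

*Proof.* Put
$$h=\lfloor\tfrac12\log_2N\rfloor,\qquad k=12h,\qquad n=\lfloor\min\{L,N/(8h)\}\rfloor,\qquad M=nh,\qquad T=h2^h.$$
Then $M\le N/8$, the ratio $M/N$ has order $\min\{1,L\ln N/N\}$, and $T\le h\sqrt N=o(M)$.

Choose a linear map $C:\mathbb F_2^h\times\mathbb F_2^h\to\mathbb F_2^k$ under which every nonzero input has an image with at least $k/4$ ones. Such a map exists: by Hoeffding's inequality, a random one fails with probability at most $4^he^{-k/8}<1$.

*The distribution.* Index the features by $(r,u)\in\{1,\dots,k\}\times\mathbb F_2^n$. For large $N$ we have $k2^n\le J$, and we set all remaining features to zero. For $s\in\mathbb F_2^h$, $1\le b\le h$, and $1\le j\le n$, define $T$ *prototypes* and $M$ *queries* in $\{0,1\}^J$ by
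$$\mathbf a_{s,b}(r,u)=C(s,\mathbf e_b)_r,\qquad\mathbf q_{j,b}(r,u)=u_j+C(0,\mathbf e_b)_r\pmod2.$$
Draw a labeled point as follows:

- with probability $1/4$, a uniform query, labeled $+1$;
- with probability $1/4$, a uniform prototype, labeled $+1$;
- with probability $1/2$, a uniform prototype among those with $s_b=1$, labeled $-1$.

There are at most $2T$ labeled prototypes, each of probability at least $1/(4T)$. Since $T\le h\sqrt N$, a union bound shows that all of them occur at least twice in $X^N$ with probability tending to one. Assume that they do. Let $P$ and $\hat P$ denote the true and empirical distributions.

*The weights.* Define $s^1,\dots,s^n\in\mathbb F_2^h$ by setting $s^j_b=0$ exactly when $\hat P(\mathbf q_{j,b})>P(\mathbf q_{j,b})$. Let $\mathbf w$ put weight $\beta/k$ on each feature $(r,u^r)$, where $u^r_j=C(s^j,0)_r$. By linearity of $C$, the query $\mathbf q_{j,b}$ is at distance zero from $\mathbf a_{s^j,b}$, while distinct prototypes are at distance at least $\beta/4$.

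Every point, whether left out or newly drawn, now has a hit at distance zero. Its loss is therefore the same in both roles, and equals $\ln2-\psi(z)$ with $0\le\psi(z)\le1$. If $s^j_b=1$, the query $\mathbf q_{j,b}$ also has a miss at distance zero, so $\psi=0$. If $s^j_b=0$, all its misses are at distance at least $\beta/4$, so $\psi\ge\gamma:=\ln2-l(\beta/4)>0$. Hence
$$R(\mathbf w)-R(\mathbf w,X^N)=\sum_z\big(\hat P(z)-P(z)\big)\psi(z)\ge\gamma U-U',$$
where
$$U=\sum_{\text{queries}}(\hat P-P)_+,\qquad U'=\sum_{\text{labeled prototypes}}|\hat P-P|.$$

*The size of the gap.* We estimate $U$ and $U'$ unconditionally. By Cauchy–Schwarz, $EU'\le\sqrt{2T/N}=o(\sqrt{M/N})$.

The centered count $Y$ of a query is a centered binomial variable with variance $v\ge N/(8M)\ge1$, so $EY^4\le3v^2+v\le4v^2$. Hölder's inequality gives
$$EY_+=\tfrac12E|Y|\ge\frac{v^{3/2}}{2(EY^4)^{1/2}}\ge\frac{\sqrt v}4.$$
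Thus $EU\ge\sqrt{M/N}/12$. Replacing one sample point changes $U$ by at most $1/N$, so $\operatorname{Var}U\le1/N$ by the Efron–Stein inequality. Since $M\to\infty$, Chebyshev's and Markov's inequalities give $\gamma U-U'>\gamma\sqrt{M/N}/13$ with probability tending to one. This proves the first assertion.

Finally, $N\varepsilon_N^4/L\to\infty$ and $N\varepsilon_N^2/\ln N\to\infty$. The right side of (1) at $\varepsilon=\varepsilon_N$ therefore tends to zero. For fixed $\delta$, the added term in (2) is $O((L/N)^{1/4})=o(\varepsilon_N)$. Both bounds fail. ∎

The failure does not come from ties, which [1] excludes. Adding independent uniform noise from $[-1/N,0]$ to every coordinate gives a continuous distribution and changes each margin by at most $2\beta/N$.

Taking $L\sim N/\ln N$ produces a gap of constant size. Hence, for $\sigma=0$, the factor $\Lambda=\ln(8N)$ in Theorem 3 cannot be replaced by $o(\ln N)$.

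## 5 DISCUSSION

We close by identifying the sources of the argument and comparing it with the original.

The rounding in Theorem 2 is Maurey's empirical method [13], which also underlies Zhang's bound [4]. We apply it directly to the weights and average over the result, so no covering numbers are needed.

The differential inequality in Theorem 1 follows the use of Stein's method for concentration by Chatterjee [14] and by Ghosh and Goldstein [15]. The identity preceding it is a truncated form of the Mecke formula for Poisson processes, which Bachmann and Peccati [16] also use for concentration. The observation that few deletions affect a local rule goes back to [6], [8]. We have not found Theorem 1 itself in the literature. With $r=\kappa=1$, it also gives the tail bound $2(N+1)e^{-Nt^2/6}$ for the missing-mass estimator of [11].

Section 3.2 is a standard chaining argument in the manner of Dudley [17]. The code in Section 4 is the usual Gilbert–Varshamov random linear code.

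The main simplification is that Theorems 1 and 2 replace the three results imported by [1] and its geometric count. There is no ghost sample and no need to track how neighbors change with $\mathbf w$. The kernel width enters the bound only through $\Lambda$.

One narrow range remains undecided. For $\sigma=0$ and very large $N$, we have not determined whether the published bounds hold when $L$ lies between constant multiples of $N/(\ln^2N\,(\ln\ln N)^4)$ and $N/\ln^2N$. The corrected bound of Theorem 3 holds there as well.

## References

1. Sun Y, Todorovic S, Goodison S. Local-Learning-Based Feature Selection for High-Dimensional Data Analysis. IEEE Trans. Pattern Analysis and Machine Intelligence. 2010; 32(9):1610–1626.
2. Ng AY. Feature Selection, L1 vs. L2 Regularization, and Rotational Invariance. Proc. 21st Int'l Conf. Machine Learning; 2004.
3. Pollard D. Convergence of Stochastic Processes. Springer; 1984.
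4. Zhang T. Covering Number Bounds of Certain Regularized Linear Function Classes. J. Machine Learning Research. 2002; 2:527–550.
5. Kakade SM, Sridharan K, Tewari A. On the Complexity of Linear Prediction: Risk Bounds, Margin Bounds, and Regularization. Advances in Neural Information Processing Systems 21; 2008.
6. Rogers WH, Wagner TJ. A Finite Sample Distribution-Free Performance Bound for Local Discrimination Rules. Annals of Statistics. 1978; 6:506–514.
7. Feldman V, Kale S, Raman V, Talwar K, Tewari A. A Unified Framework for Probability Estimation of Data-Dependent Events. arXiv:2610.41244; 2026.
8. Devroye L, Wagner TJ. Distribution-Free Inequalities for the Deleted and Holdout Error Estimates. IEEE Trans. Information Theory. 1979; 25:202–207.
9. Celisse A, Mary-Huard T. Theoretical Analysis of Cross-Validation for Estimating the Risk of the k-Nearest Neighbor Classifier. arXiv:1508.04905; 2015.
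10. Bax E, Weng L, Tian X. Speculate-Correct Error Bounds for k-Nearest Neighbor Classifiers. arXiv:1410.2500; 2014.
11. Maurer A. Concentration of the Missing Mass in Metric Spaces. arXiv:2206.02012; 2022.
12. Hoeffding W. Probability Inequalities for Sums of Bounded Random Variables. J. American Statistical Association. 1963; 58:13–30.
13. Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique; 1980–1981.
14. Chatterjee S. Stein's Method for Concentration Inequalities. Probability Theory and Related Fields. 2007; 138:305–321.
15. Ghosh S, Goldstein L. Concentration of Measures via Size Biased Couplings. arXiv:0906.3886; 2009.
16. Bachmann S, Peccati G. Concentration Bounds for Geometric Poisson Functionals: Logarithmic Sobolev Inequalities Revisited. arXiv:1504.03138; 2015.
17. Dudley RM. The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes. J. Functional Analysis. 1967; 1:290–330.
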